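\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}

\newcommand{\bit}{\{0,1\}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\title{A Barrier to Characterizing\\ Distribution-Free Constant-Sample Testable Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais and Yoshida proved that a property of Boolean-valued functions can be tested with a constant number of uniform samples exactly when it can be approximated by partially symmetric properties.
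We show that, when the sampling distribution is unknown, testability cannot be decided by approximating the property under each distribution separately.
We construct properties, on an infinite sequence of domain sizes $N$, that need $N^{1-o(1)}$ samples to test in the distribution-free model and yet, for every $\epsilon$ and under every distribution, are $\epsilon$-close to a union of $k(\epsilon)$ subcubes, where $k(\epsilon)$ does not depend on $N$.
Such unions are partially symmetric and have distribution-free testers with constant sample complexity.

Together with two positive results, the construction shows how much of the Blais--Yoshida theorem survives in the distribution-free model:
\begin{itemize}
\item Constant-sample testability does imply approximability, under every distribution, by unions of boundedly many subcubes.
\item The converse has a threshold. Approximability by $2^{2^{O(\epsilon^{-\alpha})}}$ subcubes implies constant-sample testability if $\alpha<1$, and does not if $\alpha>1$.
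\item No other choice of structured properties makes two-sided approximability under every distribution equivalent to constant-sample testability.
\end{itemize}
\end{abstract}

\section{Introduction}

What must a property look like if it can be tested after seeing only a constant amount of its input?
Several of the known answers have a common form: there is a list of structured properties, and the testable properties are those that the list approximates to any desired accuracy.
For dense graphs the list is built from regular partitions~\cite{AFNS09}.
For Boolean-valued functions observed at uniformly random points, Blais and Yoshida~\cite{BY19} showed that it consists of the \emph{$k$-part symmetric} properties, which are those invariant under all permutations of the domain that preserve each part of some $k$-part partition.
They suggested that their theorem should extend to non-uniform distributions.
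This paper asks how far it extends when the distribution is arbitrary and unknown to the tester.

We work in the \emph{distribution-free} sample-based model of Goldreich, Goldwasser, and Ron~\cite{GGR98}.
A \emph{property} is a nonempty set $\calP\subseteq\bit^\calX$, where $\calX$ is finite.
For a distribution $D$ on $\calX$, put
\[
\dist_D(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)],\qquad
\dist_D(f,\calP)=\min_{g\in\calP}\dist_D(f,g),\qquad
\calP_{D,\epsilon}=\{f:\dist_D(f,\calP)\le\epsilon\}.
\]
A \emph{distribution-free $\epsilon$-tester} for $\calP$ receives pairs $(x,f(x))$, with the points $x$ drawn independently from an unknown $D$.
For every $D$, it must accept each $f\in\calP$ and reject each $f\notin\calP_{D,\epsilon}$, in both cases with probability at least $2/3$.
A family of properties, whose domains may vary, is \emph{distribution-free constant-sample testable} if for each $\epsilon>0$ one number of samples suffices to $\epsilon$-test every member.

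In this model symmetry alone is known not to be enough.
The fully symmetric property of having at most $d$ ones encodes support-size estimation, and needs nearly $d$ samples on a large domain (see~\cite{GR16,BFH21}).
That example leaves open the natural repair, which is to shorten the list of structured properties to ones that remain easy under an unknown distribution.
We show that this repair recovers one direction of the characterization, and that no list recovers both.

\subsection{Main result}

Two properties $\calP,\calQ\subseteq\bit^\calX$ are \emph{$\epsilon$-close under $D$} if $\calP\subseteq\calQ_{D,\epsilon}$ and $\calQ\subseteq\calP_{D,\epsilon}$.
The theorem of~\cite{BY19} says that a family is testable with a constant number of uniform samples if and only if, for every $\epsilon$, there is a $k$ such that each member is $\epsilon$-close to a $k$-part symmetric property under the uniform distribution.
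(It is stated there with a cover $\calP\subseteq\calQ\subseteq\calP_{D,\epsilon}$. The two forms are equivalent because, for uniform $D$, the neighborhoods of a $k$-part symmetric property are $k$-part symmetric.)

A \emph{subcube} of $\bit^\calX$ is obtained by fixing the values at some points of $\calX$ and leaving the others free.
A union of $k$ subcubes is $3^k$-part symmetric: group the points by whether they are fixed to $0$, fixed to $1$, or free in each subcube.
It also has a distribution-free $\epsilon$-tester with $\lceil\ln(3k)/\epsilon\rceil$ samples, which accepts when some subcube is consistent with the sample.

\begin{definition}
Let $k:(0,1]\to[4,\infty)$ be non-increasing.
A family of properties is \emph{$k$-approximable} if, for every $\epsilon\in(0,1]$, every member $\calP$, and every distribution $D$ on its domain, $\calP$ is $\epsilon$-close under $D$ to a union of at most $k(\epsilon)$ subcubes.
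\end{definition}

A tester that is told $D$ can test such a family with $O(\epsilon^{-2}\log k(\epsilon/4))$ samples, by estimating the distance to each subcube.
Our main result is that, without knowledge of $D$, testing can be almost as expensive as reading the whole function.
Throughout, $\log$ is the binary logarithm.

\begin{theorem}\label{thm:main}
There are properties $\calP^{(n)}\subseteq\bit^{\calX_n}$, $n\ge1$, with $|\calX_n|\to\infty$, such that:
\begin{enumerate}
\item the family $\{\calP^{(n)}\}$ is $k$-approximable with
$\log\log k(\epsilon)=\frac{36}{\epsilon}\log^2\frac3\epsilon$; and
\item every distribution-free $\frac15$-tester for $\calP^{(n)}$ uses at least $|\calX_n|^{1-o(1)}$ samples.
\end{enumerate}
\end{theorem}

Thus a property can be hard to test although, under each single distribution, it looks like an easy one to any fixed accuracy.
The next theorem shows that approximability is nevertheless necessary for testability, and that the growth of $\log\log k$ in Theorem~\ref{thm:main} is optimal up to logarithmic factors.

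\begin{theorem}\label{thm:positive}
\leavevmode
\begin{enumerate}
\item If $\calP$ has a distribution-free $\epsilon$-tester with $s\ge1$ samples, where $\epsilon\in(0,1]$, then under every distribution $\calP$ is $\epsilon$-close to a union of $2^{O(s^2/\epsilon^2)}$ subcubes.
\item If $\int_0^1\log\log k(\epsilon)\,d\epsilon<\infty$, then every $k$-approximable family is distribution-free constant-sample testable, with one-sided error.
\end{enumerate}
\end{theorem}

The properties in Theorem~\ref{thm:main} are defined by a subadditive cost on sets of leaves of a tree.
Section~\ref{sec:overview} explains the idea.

\subsection{Applications}

The first consequence locates the point at which approximability stops implying testability.

\begin{corollary}\label{cor:threshold}
Consider the assertion that every $2^{2^{O(\epsilon^{-\alpha})}}$-approximable family is distribution-free constant-sample testable.
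It is true for $0<\alpha<1$ and false for $\alpha>1$.
\end{corollary}

We do not settle the case $\alpha=1$.

The second consequence is that the failure has nothing to do with our choice of subcubes.
Let $\frC$ assign an arbitrary collection $\frC(j,D)$ of properties to each integer $j\ge1$ and each distribution $D$ on a finite set.
Say that a family is \emph{approximated by $\frC$} if for every $\epsilon>0$ there is a $j$ such that each member is, under every $D$, $\epsilon$-close to some property in $\frC(j,D)$.
For instance, $\frC(j,D)$ could be any class of $j$-part symmetric properties, or of properties described by $D$-weighted densities on $j$ parts.

\begin{corollary}\label{cor:barrier}
If every distribution-free constant-sample testable family is approximated by $\frC$, then so is the family of Theorem~\ref{thm:main}.
Hence there is no $\frC$ for which being approximated by $\frC$ is equivalent to distribution-free constant-sample testability.
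\end{corollary}

Finally, one might insist on an exact cover $\calP\subseteq\calQ\subseteq\calP_{D,\epsilon}$ by a union $\calQ$ of boundedly many subcubes.
This condition is sufficient for testability, but a classical example shows that it is not necessary (Section~\ref{sec:covers}).
Our construction shows that it stops being sufficient once the first inclusion is relaxed by any positive amount, even one that is arbitrarily small in terms of the number of subcubes.

\begin{corollary}\label{cor:slack}
For every function $\eta:\mathbb N\to(0,1]$ there is a family that satisfies the lower bound of Theorem~\ref{thm:main} and has the following property.
For every $\epsilon>0$ there is an integer $k$ such that, for every member $\calP$ and every $D$, some union $\calQ$ of at most $k$ subcubes satisfies $\calP\subseteq\calQ_{D,\eta(k)}$ and $\calQ\subseteq\calP_{D,\epsilon}$.
\end{corollary}

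\subsection{Related work}

\paragraph{Characterizations of testability.}
The closest earlier work is~\cite{BY19}.
Dwork and Tankala~\cite{DT25} proved a computationally efficient version of that characterization, and extended its structural direction to properties of distributions that are promised to have high min-entropy.
Carenini, Seth, and Yoshida~\cite{CSY26} characterized one-sided testability in dense models by means of containers.
These results do not address arbitrary unknown sampling distributions.

\paragraph{Distribution-free testing with samples.}
Goldreich and Ron~\cite{GR16} related distribution-free sample-based testers to one-sided testers under the uniform distribution.
Blais, Ferreira Pinto Jr., and Harms~\cite{BFH21} proved general lower bounds by reduction from support-size estimation.
Chen \emph{et al.}~\cite{CFHPS26} gave a general upper bound for classes with small stable compression schemes and small certificates of non-membership.
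Gaps between known and unknown distributions are well documented: unions of $d$ intervals can be tested with $O(\sqrt d)$ samples in the first case~\cite{BBBY12} and need $\Omega(d/\log d)$ in the second~\cite{BFH21}.
See~\cite{CFHS26} for further separations and an intermediate model.
Our properties are hard for the same reason as those in~\cite{BFH21}.
What is new, to our knowledge, is that this hardness is compatible with approximation, at all accuracies and under all distributions, by properties that are easy in the distribution-free model itself.

\paragraph{Covering numbers and submeasures.}
If subcubes are replaced by single functions, approximability becomes boundedness of the usual covering numbers over all distributions.
This is equivalent to bounded VC dimension, and the covering numbers are then automatically polynomial in $1/\epsilon$~\cite{Dud78}.
So no threshold like Corollary~\ref{cor:threshold} arises there.
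Subadditive set functions on products of rapidly growing finite sets are familiar from work on Maharam's problem~\cite{Tal08}.
Our cost function is in that spirit, though we use no result from that literature.

\subsection{Organization}

Sections~\ref{sec:main} and~\ref{sec:positive} prove Theorems~\ref{thm:main} and~\ref{thm:positive}, and Section~\ref{sec:applications} derives the corollaries.
Section~\ref{sec:support} proves the version of the support-size lower bound that we need.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section we identify a function with the set on which it equals $1$.

\subsection{Overview of the proof}\label{sec:overview}

\paragraph{Making the property hard.}
It is enough for the property to contain all small sets and no large ones.

\begin{lemma}[Support-size lemma]\label{lem:support}
Let $N=|\calX|$ be sufficiently large and let $\sqrt N\le d\le N/2$.
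Suppose that $\calP\subseteq\bit^\calX$ contains every set of size at most $d$ and no set of size greater than $N/2$.
Then every distribution-free $\frac15$-tester for $\calP$ uses at least $d\cdot2^{-O(\sqrt{\log N})}$ samples.
\end{lemma}

The lemma follows from the moment-matching method of~\cite{RRSS09,WY19}, and a bound of the same kind appears in~\cite{BFH21}.
It leaves us free to decide which sets of intermediate size belong to the property.

\paragraph{Making the property approximable.}
We give each set a cost and take the sets of cost at most $1/2$.
Under any distribution, a greedy procedure finds $r$ cheap sets whose union contains every cheap set up to mass $1/r$.
To turn this into an approximation by subcubes, we need to bring the cost of the union back down by deleting little mass.

Cardinality is a poor cost for this purpose, because the union may cost $r$ times too much.
Its $\gamma$-th power, for small $\gamma$, increases only by a factor $r^\gamma\approx1+\gamma\ln r$, but it is equally insensitive to deletions.
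The remedy is to split the domain into blocks, take the power within each block, and add the results.
Unions within blocks still raise the cost by only $r^\gamma$.
Deleting whole blocks now lowers it proportionally, so a loss of about $\gamma\ln r$ in mass pays for the union.
The number of subcubes needed depends on the number of blocks and not on their size.

This handles one accuracy.
Higher accuracy needs more blocks, and the choice of which blocks to use then becomes a large counting problem of its own, even at low accuracy.
We treat it in the same way, by grouping the blocks into larger blocks.
The result is a tree in which each level serves one range of accuracies, however many levels lie below it.

\subsection{The construction}\label{sec:construction}

Set $L_1=1$ and $\gamma_1=1$.
Given $L_1,\dots,L_i$, put
\[
m_i=2^{iL_i},\qquad b_i=2^{(i+1)L_i},\qquad k_i=(b_i+1)^{b_1\cdots b_i}.
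\]
Then choose a power of two $r_i\ge m_i$, and put
\[
\gamma_{i+1}=\frac1{m_i\log r_i},\qquad L_{i+1}=\frac{L_i}{\gamma_{i+1}}.
\]
Theorem~\ref{thm:main} uses $r_i=m_i$; larger values are needed only for Corollary~\ref{cor:slack}.
Since $m_i/b_i=2^{-L_i}$, we have
\begin{equation}\label{eq:floors}
\frac{m_1}{b_1}=\frac12,\qquad
\Bigl(\frac{m_{i+1}}{b_{i+1}}\Bigr)^{\gamma_{i+1}}=\frac{m_i}{b_i}.
\end{equation}
Define $\psi_i:[0,\infty)\to[0,\infty)$ by
\[
\psi_i(0)=0,\qquad
\psi_i(t)=\Bigl(\frac{\max\{t,m_i\}}{b_i}\Bigr)^{\gamma_i}\quad\text{for }t>0.
\]

Let $\calX_n$ be the set of leaves of the rooted tree of depth $n$ in which every node at depth $i-1$ has $b_i$ children, for $1\le i\le n$.
Write $X_w$ for the set of leaves below a node $w$.
For $F\subseteq\calX_n$ and a leaf $x$, let $\cost_x(F)$ be $1$ if $x\in F$ and $0$ otherwise.
For a node $w$ at depth $i-1$, let
\[
\load_w(F)=\sum_{u\text{ child of }w}\cost_u(F),\qquad
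\cost_w(F)=\psi_i\bigl(\load_w(F)\bigr).
\]
Both quantities depend only on $F\cap X_w$.
Our property is
\[
\calP^{(n)}=\{F\subseteq\calX_n:\cost_{\mathrm{root}}(F)\le1/2\}.
\]

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{enumerate}
\item Each $\cost_w$ is monotone and subadditive, takes values in $[0,1]$, and vanishes exactly on the sets disjoint from $X_w$.
\item If $w$ has depth $i<n$, then $\cost_w(F_1\cup\dots\cup F_r)\le r^{\gamma_{i+1}}\max_j\cost_w(F_j)$.
\item $\calP^{(n)}$ contains every set of size at most $m_n$ and no set of size greater than $|\calX_n|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because $0<\gamma_i\le1$ and $m_i\le b_i$, the function $\psi_i$ is non-decreasing and subadditive, and it satisfies $t/b_i\le\psi_i(t)\le1$ on $[0,b_i]$.
The first claim follows by induction from the leaves.

By subadditivity at the children, the load of $F_1\cup\dots\cup F_r$ at $w$ is at most $r\max_j\load_w(F_j)$.
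The second claim now follows from $\psi_{i+1}(rt)\le r^{\gamma_{i+1}}\psi_{i+1}(t)$.

The bound $\psi_i(t)\ge t/b_i$ gives $\cost_w(F)\ge|F\cap X_w|/|X_w|$ by induction, so members of $\calP^{(n)}$ have size at most $|\calX_n|/2$.
Suppose now that $|F|\le m_n$.
Then all loads at depth $n-1$ are at most $m_n$.
If all loads at depth $i\ge1$ are at most $m_{i+1}$, then by~\eqref{eq:floors} all costs at depth $i$ are at most $m_i/b_i$, so all loads at depth $i-1$ are at most $m_i$.
Hence the root has load at most $m_1$ and cost at most $1/2$.
\end{proof}

\subsection{Proof that the property is approximable}

The next lemma is the heart of the argument. Its bounds do not depend on $n$.

\begin{lemma}\label{lem:approx}
For all $n,i\ge1$ and every distribution $D$ on $\calX_n$, there is a union $\calQ$ of at most $k_i$ subcubes such that
\[
\calP^{(n)}\subseteq\calQ_{D,1/r_i}
\qquad\text{and}\qquad
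\calQ\subseteq\calP^{(n)}_{D,3/m_i}.
\]
\end{lemma}

\begin{proof}
If $i\ge n$, then $\calP^{(n)}$ has at most $2^{b_1\cdots b_n}\le k_i$ members, and we take $\calQ=\calP^{(n)}$.
Assume $i<n$, and abbreviate $m=m_i$, $b=b_i$, $r=r_i$, and $\gamma=\gamma_{i+1}$.

For each node $u$ at depth $i$ and each $a\in\{0,\frac1b,\frac2b,\dots,1\}$, we build a set $U_{u,a}\subseteq X_u$.
Start with $U=\emptyset$.
While some $F\subseteq X_u$ has $\cost_u(F)\le a$ and $D(F\setminus U)>D(X_u)/r$, replace $U$ by $U\cup F$.
This stops after at most $r$ steps, and $U_{u,a}$ is the final set.
By Lemma~\ref{lem:cost} and the stopping rule,
\begin{align}
\cost_u(U_{u,a})&\le r^\gamma a,\label{eq:union-cost}\\
D(F\setminus U_{u,a})&\le D(X_u)/r
\quad\text{for all }F\subseteq X_u\text{ with }\cost_u(F)\le a.\label{eq:union-cover}
\end{align}

The \emph{profile} of a set $F\subseteq\calX_n$ is the vector $c$, indexed by the nodes $u$ at depth $i$, with entries $c_u=\lceil b\cdot\cost_u(F)\rceil/b$.
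There are at most $k_i$ profiles.
For a profile $c$, put $U(c)=\bigcup_uU_{u,c_u}$.
The subsets of $U(c)$ form a subcube.
Let $\calQ$ be the union of these subcubes over all profiles of members of $\calP^{(n)}$.

If $F\in\calP^{(n)}$ has profile $c$, then summing~\eqref{eq:union-cover} over $u$ gives $D(F\setminus U(c))\le1/r$.
As $F\cap U(c)\in\calQ$, this proves the first inclusion.

For the second inclusion, fix $F\in\calP^{(n)}$ with profile $c$ and write $U=U(c)$.
We will find $U'\subseteq U$ such that every node $w$ at depth $i-1$ satisfies
\begin{equation}\label{eq:prune}
\cost_w(U')\le\cost_w(F)
\qquad\text{and}\qquad
D\bigl((U\setminus U')\cap X_w\bigr)\le\frac3m\,D(X_w).
\end{equation}
This suffices.
The cost at the root is a non-decreasing function of the costs at depth $i-1$, so $U'\in\calP^{(n)}$.
Every $G\subseteq U$ is then within distance $3/m$ of $G\cap U'$, which lies in $\calP^{(n)}$ by monotonicity.

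We define $U'$ separately below each $w$.
If $\load_w(F)=0$, then $c_u=0$ for all children $u$ of $w$, so $U\cap X_w=\emptyset$ and~\eqref{eq:prune} holds.
Otherwise let $B=\max\{\load_w(F),m\}$.
Then $\cost_w(F)=\psi_i(B)$, so the first condition in~\eqref{eq:prune} holds as soon as $\load_w(U')\le B$.
Rounding adds at most $1/b$ at each of the $b$ children, so~\eqref{eq:union-cost} gives
\[
A:=\load_w(U)\le r^\gamma(B+1).
\]
If $A\le B$, delete nothing.
If $A>B$, list the children $u$ with $\cost_u(U)>0$ in increasing order of the ratio $D(X_u)/\cost_u(U)$.
Delete the sets $U\cap X_u$ in this order until the load at $w$ is at most $B$.
Each deletion lowers the load by at most $1$, so the final load exceeds $B-1$.
The deleted fraction of the load is therefore at most
\[
1-\frac{B-1}{r^\gamma(B+1)}
\le(1-r^{-\gamma})+\frac2{B+1}
\le\gamma\ln r+\frac2m
\le\frac3m.
\]
The deleted children have the smallest ratios, so their total mass divided by their total cost is at most $D(X_w)/A$.
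Their total mass is thus at most $\frac3mD(X_w)$, as required.
\end{proof}

\subsection{Completing the proof}

Since $L_{i+1}\ge2L_i$, we have
\begin{equation}\label{eq:size}
\log(b_1\cdots b_i)\le2(i+1)L_i\le4\log m_i.
\end{equation}

We first prove the lower bound, for any admissible choice of the $r_i$.
For $n\ge2$ we have $L_n\ge\log r_{n-1}\ge\log m_{n-1}$, so~\eqref{eq:size} gives
\[
\log|\calX_n|\le(n+1)L_n+4\log m_{n-1}\le(n+5)L_n.
\]
Hence $m_n\ge|\calX_n|^{n/(n+5)}$.
By Lemma~\ref{lem:cost}, for large $n$ we may apply Lemma~\ref{lem:support} with $d=m_n$.
It gives a lower bound of $|\calX_n|^{1-o(1)}$ samples.

For approximability, take $r_i=m_i$ for all $i$. Then
\[
\log m_{i+1}=(i+1)L_i\,m_i\log m_i\le2m_i\log^2m_i.
\]
Also $\log k_i\le m_i^4\,b_i\le m_i^6$ by~\eqref{eq:size}.
Given $\epsilon\in(0,1]$, let $i$ be the least index with $m_i\ge3/\epsilon$.
Since $m_1=2$, we have $i\ge2$ and $m_{i-1}<3/\epsilon$.
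By Lemma~\ref{lem:approx}, under every distribution each $\calP^{(n)}$ is $\epsilon$-close to a union of at most $k_i$ subcubes, where
\[
\log\log k_i\le6\log m_i\le12\,m_{i-1}\log^2m_{i-1}\le\frac{36}\epsilon\log^2\frac3\epsilon.
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:positive}}\label{sec:positive}

Both parts use the following observation.
For a subcube $C$, the distance $\dist_D(f,C)$ is the mass of the set of points at which $C$ prescribes a value different from that of $f$.

\subsection{Approximability with slow growth implies testability}

Fix a member $\calP$ of a $k$-approximable family, a function $f$, and a distribution $D$.
Let $D_t$ be the empirical distribution of the first $t$ points in a sequence of independent draws from $D$, and put $\Delta_t=\E[\dist_{D_t}(f,\calP)]$.
The domain is finite, so $\Delta_t\to\dist_D(f,\calP)$.
We control the rate of convergence one doubling at a time, using the double sample of Vapnik and Chervonenkis~\cite{VC71}.

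\begin{lemma}\label{lem:doubling}
For all $t\ge1$ and $\eta\in(0,1]$, we have $\Delta_{2t}-\Delta_t\le3\eta+\sqrt{\ln k(\eta)/(2t)}$.
\end{lemma}

\begin{proof}
Condition on $D_{2t}$, and let $\calQ=C_1\cup\dots\cup C_M$, with $M\le k(\eta)$, be $\eta$-close to $\calP$ under $D_{2t}$.
Then $\dist_{D_{2t}}(f,\calP)\le\dist_{D_{2t}}(f,\calQ)+\eta$.
Since $D_t\le2D_{2t}$ pointwise, we also have $\dist_{D_t}(f,\calQ)\le\dist_{D_t}(f,\calP)+2\eta$.
Therefore
\[
\dist_{D_{2t}}(f,\calP)-\dist_{D_t}(f,\calP)\le3\eta+\max_jY_j,
\qquad\text{where }Y_j=\dist_{D_{2t}}(f,C_j)-\dist_{D_t}(f,C_j).
\]
Under the conditioning, the first $t$ points are a sample without replacement from the $2t$ points.
Hoeffding's bound for such samples~\cite{Hoe63} gives $\E[e^{\theta Y_j}]\le e^{\theta^2/(8t)}$ for $\theta>0$.
By Jensen's inequality, $\E[\max_jY_j]\le(\ln k(\eta))/\theta+\theta/(8t)$.
Take $\theta=\sqrt{8t\ln k(\eta)}$.
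\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:positive}]
For integers $j\ge2\log\log k(1)$, let
\[
a_j=\inf\{\eta\in(0,1]:\log\log k(\eta)\le j/2\},\qquad
\eta_j=\min\{1,a_j+2^{-j}\}.
\]
If $a_j>\eta$ then $j<2\log\log k(\eta)$. Hence
\[
\sum_ja_j=\int_0^1|\{j:a_j>\eta\}|\,d\eta\le2\int_0^1\log\log k(\eta)\,d\eta<\infty.
\]
Since $\log k(\eta_j)\le2^{j/2}$, Lemma~\ref{lem:doubling} gives, for all large $J$,
\[
\dist_D(f,\calP)-\Delta_{2^J}\le\sum_{j\ge J}\bigl(3\eta_j+2^{-j/4}\bigr).
\]
Choose $J$, depending only on $k$ and $\epsilon$, so that the right-hand side is at most $\epsilon/2$.

The tester draws $\lceil4/\epsilon\rceil$ batches of $2^J$ samples, and rejects if some batch is consistent with no member of $\calP$.
It never rejects a member of $\calP$.
If $\dist_D(f,\calP)>\epsilon$, then $\Delta_{2^J}>\epsilon/2$, so each batch is inconsistent with probability at least $\epsilon/2$.
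The tester then rejects with probability at least $1-e^{-2}$.
\end{proof}

\subsection{Testability implies approximability}

Fix a distribution-free $\epsilon$-tester $\calT$ for $\calP$ with $s$ samples, and fix a distribution $D$.
We first find one subcube that approximates a noticeable part of $\calP$.
The tool is correlation rounding, also called pinning~\cite{Mon08,RT12,YZ14}; Blanc and Valiant~\cite{BV25} also apply it to the samples seen by an algorithm.

\begin{lemma}\label{lem:one-cube}
There is a number $\delta=2^{-O(s^2/\epsilon^2)}$ such that, for every distribution $\pi$ on $\calP$, some subcube $C\subseteq\calP_{D,\epsilon}$ satisfies $\Pr_{g\sim\pi}[\dist_D(g,C)\le\epsilon/2]\ge\delta$.
\end{lemma}

\begin{proof}
Set $\eta=\epsilon/4$, $q=\lceil20s/\eta\rceil$, $T=25q^2$, and $\delta=2^{-T-2}$.
Draw $g\sim\pi$ and independent points $x_1,x_2,\ldots\sim D$, and let $Z_j=(x_j,g(x_j))$.
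The conditional entropies
\[
h_t=H\bigl(g(x_{t+1})\mid x_{t+1},Z_1,\dots,Z_t\bigr),
\]
measured in nats, lie in $[0,1]$ and are non-increasing in $t$ by exchangeability.
For a value $z$ of $(Z_1,\dots,Z_t)$, let $\pi_z$, $\nu_z$, and $\Lambda_z$ be the conditional laws of $g$, of $Z_{t+1}$, and of $(Z_{t+1},\dots,Z_{t+q})$.
By the chain rule,
\[
\E_z\bigl[\mathrm{KL}(\Lambda_z\,\|\,\nu_z^{\otimes q})\bigr]
=\sum_{j=0}^{q-1}(h_t-h_{t+j})\le q(h_t-h_{t+q}).
\]
The right-hand sides sum to at most $q^2$ over $0\le t<T$, so we can fix $t<T$ for which the expectation is at most $1/25$.
By the inequalities of Markov and Pinsker, with probability at least $1/2$ the total variation distance between $\Lambda_z$ and $\nu_z^{\otimes q}$ is at most $1/5$.
With probability at least $3/4$, the $t$ labels in $z$ have conditional probability at least $2^{-t-2}$ given the $t$ points, in which case $\pi_z\le2^{t+2}\pi$.
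Fix $z$ with both properties.

Let $C$ be the subcube that fixes $x$ to $y$ whenever $\Pr_{g\sim\pi_z}[g(x)\ne y]<\eta$, and leaves all other points free.
Then $\E_{g\sim\pi_z}[\dist_D(g,C)]\le\eta$.
So the event $\dist_D(g,C)\le\epsilon/2$ has probability at least $1/2$ under $\pi_z$, and at least $2^{-t-3}\ge\delta$ under $\pi$.

It remains to show that each $f\in C$ lies in $\calP_{D,\epsilon}$.
For every $x$ we have $p(x):=\Pr_{g\sim\pi_z}[g(x)=f(x)]\ge\eta$.
Consider the following procedure on $q$ pairs $(x,y)$.
Discard each pair with $y\ne f(x)$, and keep each remaining pair independently with probability $\eta/p(x)$.
Accept if fewer than $s$ pairs are kept, and otherwise run $\calT$ on the first $s$ of them.

Suppose the input has law $\Lambda_z$, and condition on $g\in\calP$.
The kept pairs are independent samples labeled by $g$, from a distribution that depends on $g$.
As $\calT$ is distribution-free, the procedure accepts with probability at least $2/3$.
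It therefore accepts an input with law $\nu_z^{\otimes q}$ with probability at least $2/3-1/5$.
Under that law each pair is kept with probability exactly $\eta$, and the kept pairs are independent samples from $D$ labeled by $f$.
By Chebyshev's inequality, fewer than $s$ are kept with probability at most $1/10$.
So $\calT$ accepts $f$ under $D$ with probability at least $2/3-1/5-1/10>1/3$, which forces $f\in\calP_{D,\epsilon}$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:positive}]
By Lemma~\ref{lem:one-cube} and the minimax theorem, there is a random subcube $C\subseteq\calP_{D,\epsilon}$ with $\Pr_C[\dist_D(g,C)\le\epsilon/2]\ge\delta$ for every $g\in\calP$.
Let $\rho:\mathbb R\to[0,1]$ equal $1$ up to $\epsilon/2$, equal $0$ from $\epsilon$ on, and be linear in between.
Then $\E_C[\rho(\dist_D(g,C))]\ge\delta$ for every $g\in\calP$.

We can write $\dist_D(g,C)=\langle e_g,v_C\rangle$ for vectors in $\mathbb R^{\calX\times\bit}$ of Euclidean norm at most $1$, namely
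\[
e_g(x,y)=\sqrt{D(x)}\,\mathbf 1[g(x)=y],\qquad
v_C(x,y)=\sqrt{D(x)}\,\mathbf 1[C\text{ fixes }x\text{ to }1-y].
\]
Take independent copies $C_1,\dots,C_M$ of $C$ and independent uniform signs $\sigma_1,\dots,\sigma_M$.
Symmetrization and the contraction lemma for the $(2/\epsilon)$-Lipschitz function $\rho$ (see~\cite[Lemmas 26.2 and 26.9]{SB14}) give
\[
\E\max_{g\in\calP}\Bigl(\E_C[\rho(\langle e_g,v_C\rangle)]-\frac1M\sum_{j}\rho(\langle e_g,v_{C_j}\rangle)\Bigr)
\le\frac4{\epsilon M}\,\E\Bigl\|\sum_j\sigma_jv_{C_j}\Bigr\|_2
\le\frac4{\epsilon\sqrt M}.
\]
This is less than $\delta$ for some $M=2^{O(s^2/\epsilon^2)}$.
For a suitable outcome, every $g\in\calP$ therefore has $\rho(\dist_D(g,C_j))>0$ for some $j$.
The union $C_1\cup\dots\cup C_M$ is then $\epsilon$-close to $\calP$ under $D$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{The threshold}

\newtheorem*{thresholdcor}{Corollary~\ref{cor:threshold}}
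\begin{thresholdcor}[Restated]
Consider the assertion that every $2^{2^{O(\epsilon^{-\alpha})}}$-approximable family is distribution-free constant-sample testable.
It is true for $0<\alpha<1$ and false for $\alpha>1$.
\end{thresholdcor}

\begin{proof}
For $\alpha<1$ the integral $\int_0^1\epsilon^{-\alpha}\,d\epsilon$ is finite, so Theorem~\ref{thm:positive} applies.
For $\alpha>1$ we have $\epsilon^{-1}\log^2(3/\epsilon)=O(\epsilon^{-\alpha})$, so Theorem~\ref{thm:main} provides a counterexample.
\end{proof}

\subsection{Other notions of structure}

\newtheorem*{barriercor}{Corollary~\ref{cor:barrier}}
\begin{barriercor}[Restated]
If every distribution-free constant-sample testable family is approximated by $\frC$, then so is the family of Theorem~\ref{thm:main}.
Hence there is no $\frC$ for which being approximated by $\frC$ is equivalent to distribution-free constant-sample testability.
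\end{barriercor}

\begin{proof}
Fix $\epsilon\in(0,1]$ and let $k$ be the function in Theorem~\ref{thm:main}.
Consider the family of all unions of at most $k(\epsilon/2)$ subcubes, over all the domains $\calX_n$.
It is distribution-free constant-sample testable.
By hypothesis there is a $j$ such that each of its members is, under every $D$, $\epsilon/2$-close to a property in $\frC(j,D)$.
Under every $D$, each $\calP^{(n)}$ is $\epsilon/2$-close to one of these unions.
By the triangle inequality it is $\epsilon$-close to a property in $\frC(j,D)$.
\end{proof}

\subsection{Exact and nearly exact covers}\label{sec:covers}

We first justify the two remarks on exact covers made in the introduction.
Suppose that for every $D$ there is a union $\calQ$ of $k$ subcubes with $\calP\subseteq\calQ\subseteq\calP_{D,\epsilon/2}$.
A function outside $\calP_{D,\epsilon}$ has distance more than $\epsilon/2$ from each of these subcubes.
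With probability at least $2/3$, a sample of size $\lceil2\ln(3k)/\epsilon\rceil$ is then inconsistent with $\calQ$, and hence with $\calP$.
So checking consistency with $\calP$ is a distribution-free $\epsilon$-tester.

Testable families need not have such covers, as the lines of a finite plane show (compare~\cite{AHW87}).
For a prime $p\ge5$, let $\calP$ consist of the indicator functions of the $p^2$ non-vertical lines in $\mathbb F_p^2$, and let $D$ be uniform.
These properties have VC dimension at most $2$, so they form a distribution-free constant-sample testable family~\cite{GGR98}.
If at most $p$ subcubes cover $\calP$, then one of them contains $p$ lines, and hence contains their union.
That union has at least $p^2-\binom p2\ge p^2/2$ points, so it lies outside $\calP_{D,1/4}$.

\newtheorem*{slackcor}{Corollary~\ref{cor:slack}}
\begin{slackcor}[Restated]
For every function $\eta:\mathbb N\to(0,1]$ there is a family that satisfies the lower bound of Theorem~\ref{thm:main} and has the following property.
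For every $\epsilon>0$ there is an integer $k$ such that, for every member $\calP$ and every $D$, some union $\calQ$ of at most $k$ subcubes satisfies $\calP\subseteq\calQ_{D,\eta(k)}$ and $\calQ\subseteq\calP_{D,\epsilon}$.
\end{slackcor}

\begin{proof}
In Section~\ref{sec:construction}, the number $k_i$ is determined before $r_i$ is chosen.
Take $r_i$ to be a power of two that is at least $\max\{m_i,1/\eta(k_i)\}$.
The lower bound was proved for every choice of the $r_i$.
Given $\epsilon$, choose $i$ with $m_i\ge3/\epsilon$, set $k=k_i$, and apply Lemma~\ref{lem:approx}.
\end{proof}

\section{Proof of the support-size lemma}\label{sec:support}

\subsection{Matching moments}

Let $q=\lceil\sqrt{\log N}\rceil$, and let $z_j=4^jN/d$ for $1\le j\le q$.

\begin{lemma}\label{lem:moments}
There are random variables $V_\yes\in[0,z_q]$ and $V_\no\in[1,z_q]$ whose first $q$ moments agree, whose common mean is at most $13/8$, and for which $\Pr[V_\yes>0]\le d/(2N)$.
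\end{lemma}

\begin{proof}
Put $\lambda_j=\prod_{l\ne j}\frac{z_l-1}{z_l-z_j}$.
Lagrange interpolation at the point $1$ gives
\begin{equation}\label{eq:lagrange}
\sum_j\lambda_jz_j^{a-1}=1\qquad\text{for }1\le a\le q.
\end{equation}
Moreover,
\[
|\lambda_j|\le\prod_{l>j}\frac1{1-4^{j-l}}\prod_{l<j}\frac1{4^{j-l}-1}\le\frac32\cdot3^{1-j},
\]
so $\sum_j|\lambda_j|\le9/4$.
Write $\lambda_j=\lambda_j^+-\lambda_j^-$ for the positive and negative parts.
Since $\sum_j\lambda_j=1$, we have $\sum_j\lambda_j^+\le13/8$.

Let $p=(1+\sum_j\lambda_j^-/z_j)^{-1}$.
Let $V_\no$ equal $1$ with probability $p$ and $z_j$ with probability $p\lambda_j^-/z_j$.
Let $V_\yes$ equal $z_j$ with probability $p\lambda_j^+/z_j$ and $0$ otherwise.
The probabilities of the nonzero values of $V_\yes$ sum to at most $13/(8z_1)\le d/(2N)$, and its mean is at most $13/8$.
The moments agree by~\eqref{eq:lagrange}.
\end{proof}

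\subsection{Proof of Lemma~\ref{lem:support}}

Give the points $x\in\calX$ independent weights $V_x$, distributed as $V_\yes$ in one experiment and as $V_\no$ in the other.
Each weight has mean in $[1,13/8]$ and variance at most $2z_q=o(N)$.
So in both experiments the total $W=\sum_xV_x$ lies in $[N/2,2N]$ with probability $1-o(1)$.
When it does, let $D(x)=V_x/W$, and let $f$ be the indicator function of the support of $D$.

In the first experiment the support size is binomial with mean at most $d/2$, so $f\in\calP$ with probability $1-o(1)$.
In the second experiment $f$ is identically $1$.
It differs from each member of $\calP$ on at least $N/2$ points, each of mass at least $1/(2N)$, so $\dist_D(f,\calP)\ge1/4$.

Set $\tau=2^{-q-1}/z_q$.
Given the weights, draw independent Poisson counts $K_x$ with means $\tau V_x$.
Expanding the exponential gives
\[
\Pr[K_x=c]=\sum_{a\ge c}\frac{(-1)^{a-c}}{c!\,(a-c)!}\,\E[(\tau V_x)^a].
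\]
The terms with $a\le q$ are the same in the two experiments.
The $\ell_1$ distance between the two laws of $K_x$ is therefore at most
\[
\sum_{a>q}\frac{(2\tau z_q)^a}{a!}\le2^{-q(q+1)}\le\frac{2^{-q}}N.
\]
The counts are independent across points, so the two laws of the vector $(K_x)_{x\in\calX}$ are at total variation distance $o(1)$.

Now list $K_x$ copies of the pair $(x,1)$ for each $x$, in random order.
Given the weights, this is a sequence of independent samples from $D$ labeled by $f$, and its length is Poisson with mean $\tau W$.
Since $\tau N=d\cdot2^{-3q-1}\to\infty$, the length is at least $\tau N/4$ with probability $1-o(1)$.
A distribution-free $\frac15$-tester with at most $\tau N/4$ samples would thus distinguish the two laws of the count vector with advantage $1/3-o(1)$, which is impossible for large $N$.
Every such tester therefore uses more than $d\cdot2^{-3q-3}$ samples. \qed

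\end{document}
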